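\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}
\title[Junction parity for measurable controls]{Junction parity for measurable controls in analytic multiple input systems with polyhedral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parity theorem for junctions of singular and nonsingular arcs assumes that the control is piecewise analytic. This paper removes that assumption for analytic affine problems with controls in a convex polytope, of any intrinsic order $q$, under the strict generalized Legendre--Clebsch condition at the junction. The singular control may saturate the constraints.

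It is shown that an extremal control either chatters, with an amplitude bounded below in terms of the polytope alone, or is analytic on each side up to the junction. In the second case $q+r$ is odd, where $r$ is the order of the first discontinuous derivative of the control. Conversely, an analytic junction issues from the end of a singular arc exactly when $q$ is odd or the singular control leaves the polytope there, and for even $q$ it is unique. The alternative and the parity law also extend to groups of inputs of different intrinsic orders.
\end{abstract}

\maketitle

An optimal trajectory of an affine system may need infinitely many switchings to enter or leave a singular arc. The first example is due to Fuller \cite{Fuller}, and Kupka \cite{Kupka} showed that this behavior, called chattering or the \emph{Fuller Phenomenon}, can be stable.

The classical way to detect it is a parity law. Following Kelley, Kopp and Moyer \cite{KKM}, McDanell and Powers \cite{MP} proved in 1971, for one input, that $q+r$ is odd at a junction where the control is piecewise analytic and the strict generalized Legendre--Clebsch condition holds. Here $q$ is the order of the singular arc and $u^{(r)}$ is the first discontinuous derivative of the control. In 2014, Oda and Tonelli \cite[Theorem 3.1]{OT} extended the law to several inputs in a cube, with an interior singular control. Both theorems assume the regularity of the control, which is the unknown of the problem. When the parity is wrong they only say that the junction is not analytic. A priori this is much weaker than chattering: the control might be continuous and run through infinitely many partially singular arcs.

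Other works treat more general singular arcs or describe the chattering itself. Zelikin and Borisov \cite{ZB} constructed the chattering extremals near single input arcs of order two. Obstructions to regular junctions were found by Zelikin, Lokutsievskiy and Hildebrand \cite{ZLH1} in terms of a flag of orders, by Lokutsievskiy \cite{L1} in terms of the natural order, and by Zhu, Tr\'elat and Cerf \cite{ZTC} for order two and controls in a disc. For polyhedra, the neighborhood of an arc of order one is studied in \cite{L2}, and chaotic chattering of order two in \cite{ZLH2}. For generic single input time optimal problems, the set where the control is not smooth is described in \cite{BS}. To the best of my knowledge, it has not been shown, for arbitrary order and several inputs, that chattering is the only way in which a junction can fail to be analytic.

This is proved here for analytic problems of intrinsic order $q$, with controls in a polytope, under the strict generalized Legendre--Clebsch condition at the junction. The control is only assumed measurable, the singular control may meet the boundary in any way, and some inputs may remain singular after the junction. Under these hypotheses:
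\begin{enumerate}
\item a control that does not chatter is analytic up to the junction (Theorem \ref{t:reg});
\item at every junction, either the control chatters or $r$ is finite and $q+r$ is odd (Theorem \ref{t:parity});
\item an analytic junction exists if and only if $q$ is odd or the singular control leaves the polytope. For even $q$ it is unique and is given by an explicit feedback (Theorem \ref{t:exist} and Corollary \ref{c:criterion}).
\end{enumerate}
Theorem \ref{t:mixed} extends the first two statements to groups of inputs of different intrinsic orders. The natural order of \cite{L1} and the general flags of \cite{ZLH1} are not treated.

The main new step is Lemma \ref{l:key}. It uses a rescaling in logarithmic time, as is usual in chattering theory \cite{ZB,ZLH2}, and obtains the convergence of the rescaled switching function from Jensen's inequality.

\section{Introduction}
The object of study is the problem (P):
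\begin{align*}
\mbox{minimize } & \int_0^{t_f} \Big( f_0(x)+\sum_{i=1}^m g_{0i}(x)u_i \Big)\,dt\\
\mbox{subject to } & \begin{cases}
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\\
u(t)\in U,\\
x(0) \mbox{ and } x(t_f) \mbox{ given,}
\end{cases}
\end{align*}
where:
\begin{enumerate}
\item the vector fields $f,g_i$ and the functions $f_0,g_{0i}$ are analytic on $\R^n$;
\item $U\subset\R^m$ is a compact convex polytope with nonempty interior;
\item $u$ is measurable, and $t_f$ is fixed or free.
\end{enumerate}
Time dependent data are included by adding $t$ to the state.

Fix $\lambda\in\{0,1\}$, write $z=(x,p)$ and set
\[
h_0=\ip{p}{f}-\lambda f_0,\qquad h_i=\ip{p}{g_i}-\lambda g_{0i}\quad(1\le i\le m).
\]
Let $X(z,u)$ be the Hamiltonian vector field of $h_0+\sum u_ih_i$. An \emph{extremal} is a solution of $\dot z=X(z,u)$, with $(\lambda,p)\neq0$, such that $u(t)$ maximizes $\ip{\phi(t)}{\cdot}$ on $U$ for almost all $t$. Here $\phi=(h_1(z),\dots,h_m(z))$ is the \emph{switching function}. By Pontryagin's Maximum Principle, optimal trajectories lift to extremals. The theorems below concern all extremals, optimal or not.

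The sign of the Poisson bracket is chosen so that the derivative of a function $h$ along $X$ is $\{h_0,h\}+\sum u_j\{h_j,h\}$. Write $\ad h=\{h_0,h\}$. The problem has \emph{intrinsic order} $q\ge1$ if
\[
\{h_j,\ad^l h_i\}\equiv0\qquad(1\le i,j\le m,\quad 0\le l\le 2q-2)
\]
and this fails for $l=2q-1$. These identities are only needed near the point under study. For any control, $\phi_i^{(l)}=\ad^lh_i(z)$ is then Lipschitz for $l<2q$, and almost everywhere
\begin{equation}\label{e:AB}
\phi^{(2q)}=A(z)+B(z)u,\qquad A_i=\ad^{2q}h_i,\quad B_{ij}=\{h_j,\ad^{2q-1}h_i\}.
\end{equation}
The following known lemma shows that $B$ is symmetric.

\begin{lem}\label{l:sym}
Fix $i,j$. If $\{h_j,\ad^lh_i\}\equiv0$ for $0\le l\le2q-2$, then $\{h_j,\ad^{2q-1}h_i\}=\{h_i,\ad^{2q-1}h_j\}$.
\end{lem}
\begin{proof}
Put $c_{a,b}=\{\ad^ah_j,\ad^bh_i\}$. The Jacobi identity gives $\ad c_{a,b}=c_{a+1,b}+c_{a,b+1}$. By induction on $a+b$, $c_{a,b}=0$ for $a+b\le2q-2$. So the terms with $a+b=2q-1$ alternate in sign, and $c_{2q-1,0}=-c_{0,2q-1}$.
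\end{proof}

The \emph{strict generalized Legendre--Clebsch condition} (GLCS) holds at $z$ if $(-1)^qB(z)$ is negative definite. Its semidefinite version is the classical necessary condition for optimality \cite{Robbins,Krener}. The proof in \cite{OT} also rests on GLCS, which is obtained there from that condition and the invertibility of $B$.

\section{Some definitions and two lemmas}
For $\xi\in\R^m$, let $F(\xi)$ be the face of $U$ on which $\ip{\xi}{\cdot}$ is maximal. The polytope counts as a face, and $F(\xi)=U$ only for $\xi=0$. Comparing the values at the finitely many vertices gives
\begin{equation}\label{e:usc}
F(\xi)\subset F(\eta)\quad\mbox{for all $\xi$ close enough to $\eta$.}
\end{equation}
For a face $F$, let $V_F$ be the linear space parallel to its affine hull $\aff F$, and let $N_F=V_F^\perp$. Along an extremal put $F_t=F(\phi(t))$. Note that $\phi(t)\in N_{F_t}$.

\begin{defin}[Junction]
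An instant $t_c$ is a junction if $\phi$ vanishes identically on some interval $(t_c-\epsilon,t_c]$, the singular arc, and on no interval $(t_c,t_c+\epsilon)$.
\end{defin}

\begin{defin}[Chattering]
An extremal chatters after $t_c$ if
\[
\bigcap_{t_c<t<t_c+\epsilon}F_t=\emptyset\qquad\mbox{for every }\epsilon>0.
\]
\end{defin}

For $U=[-1,1]^m$ this means that some $\phi_i$ takes both signs in every interval $(t_c,t_c+\epsilon)$. Thus one input switches infinitely often between $+1$ and $-1$, as in Fuller's example.

\begin{defin}[Analytic junction]
The control is analytic after $t_c$ if, on some interval $(t_c,t_c+\epsilon)$, it agrees with a function that is analytic in a full neighborhood of $t_c$. A junction with this property is called analytic.
\end{defin}

Controls are identified when they agree almost everywhere. Reversing time leaves \eqref{e:AB} unchanged, so every statement has a counterpart to the left of $t_c$. In particular, entries to singular arcs are covered as well as exits.

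In the proofs $t_c=0$, $z_0=z(0)$, $B_0=B(z_0)$ and $k=2q$. The number $\epsilon$ is decreased whenever necessary, $c$ and $C$ are positive constants, and relations involving $u$ hold almost everywhere. Sections \ref{s:reg} and \ref{s:parity} use only the relations
\begin{equation}\label{e:S}\tag{S}
\dot z=X(z,u),\qquad \phi^{(k)}=A(z)+B(z)u,\qquad u\in F(\phi).
\end{equation}
Here $X,A,B$ are analytic, $X$ is affine in $u$, $B$ is symmetric, $(-1)^qB_0$ is negative definite, and $z$ and $\phi^{(k-1)}$ are Lipschitz. The results of those sections are proved for all solutions of systems of this form.

\begin{remark}\label{r:K}
In \cite{OT} the constraint is $u(t)\in K(t)[-1,1]^m$, with $K>0$ analytic. Add $t$ to $z$ and take $u/K$ as the control. This gives \eqref{e:S} with $KB$ in place of $B$, and does not change the order of the first discontinuous derivative. So such constraints are covered.
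\end{remark}

\begin{lem}\label{l:feedback}
For each face $F$ and each $z$ near $z_0$ there is a unique $u_F(z)\in\aff F$ with $A(z)+B(z)u_F(z)\in N_F$. It is analytic in $z$ and, with $u_s=u_U=-B^{-1}A$,
\begin{equation}\label{e:dist}
|u_F(z)-u_s(z)|\le C\dist(u_s(z),\aff F).
\end{equation}
Every solution of \eqref{e:S} satisfies $\phi^{(k)}(t)\in N_{F_t}$ and $u(t)=u_{F_t}(z(t))$ for almost all $t$ near $0$.
\end{lem}
\begin{proof}
Let $\pi_F$ be the orthogonal projection on $V_F$ and let $v\in\aff F$. The equation for $u_F$ reads $\pi_FB(u_F-v)=\pi_FB(u_s-v)$. The map $\pi_FB$ is invertible on $V_F$ because $B$ is definite. This gives existence, uniqueness and analyticity. Taking for $v$ the point nearest to $u_s$ gives \eqref{e:dist}.

Let $e$ belong to a basis of $V_F$. The function $\ip{\phi}{e}$ vanishes on the Borel set $\{t:F_t=F\}$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Using this fact $k$ times, one gets $\phi^{(k)}\in N_F$ almost everywhere on $\{t:F_t=F\}$. Since $u\in F$ there, $u=u_F(z)$.
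\end{proof}

Let $\bar z$ be the solution of $\dot{\bar z}=X(\bar z,u_s(\bar z))$ with $\bar z(t_c)=z(t_c)$. The function $\bar u=u_s(\bar z)$ will be called the \emph{singular control}. It is analytic in a full neighborhood of $t_c$, and it need not take values in $U$. At a junction, $z=\bar z$ and $u=\bar u\in U$ to the left of $t_c$.

\begin{lem}\label{l:restrict}
Suppose that $F_t\subset U'$ for $0<t<\epsilon$, where $U'$ is a face. Write the points of $\aff U'$ as $a+Ju'$, with $J$ linear and injective. Then $(z,J^\intercal\phi,u')$ solves a system of the form \eqref{e:S} with control set $U'$ and with the same faces $F_t$. If $\phi(t)=t^\nu(\eta+o(1))$ as $t\downarrow0$, with $\eta\neq0$, then the hypothesis holds for the proper face $U'=F(\eta)$.
\end{lem}
\begin{proof}
The new data are $X(z,a+Ju')$, $J^\intercal(A+Ba)$ and $J^\intercal BJ$. Since $F_t\subset U'$, the maximizers of $\ip{\phi(t)}{\cdot}$ on $U'$ and on $U$ coincide. The last assertion follows from \eqref{e:usc}.
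\end{proof}

\section{Controls that do not chatter are analytic}\label{s:reg}
If a family of faces has empty intersection, then $v\mapsto\max_F\dist(v,F)$, with $F$ ranging over the family, has a positive minimum on $U$. Let $\delta(U)>0$ be the least of these finitely many minima. In the next theorem $t_c$ need not be a junction.

\begin{teo}\label{t:reg}
Let (P) have intrinsic order $q$, and consider an extremal such that GLCS holds at $z(t_c)$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $F_t$ is constant on some interval $(t_c,t_c+\epsilon)$;
\item[(ii)] $u$ is analytic after $t_c$;
\item[(iii)] $u$ is continuous on some open interval $(t_c,t_c+\epsilon)$;
\item[(iv)] $u$ has a limit as $t\downarrow t_c$;
\item[(v)] on some interval $(t_c,t_c+\epsilon)$, the essential range of $u$ has diameter less than $\delta(U)$;
\item[(vi)] the extremal does not chatter after $t_c$.
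\end{enumerate}
\end{teo}

The difficulty is that $\phi$ has no derivatives beyond the order $k$, so Taylor's formula does not provide its leading term. The next lemma does.

\begin{lem}\label{l:key}
Consider a solution of \eqref{e:S} that does not chatter after $0$ and has $\phi(0)=\dots=\phi^{(k-1)}(0)=0$. Then either $\phi\equiv0$ on some interval $(0,\epsilon)$, or there are an integer $r\ge0$ and a vector $\eta\neq0$ such that $\phi(t)=t^{k+r}(\eta+o(1))$ as $t\downarrow0$.
\end{lem}
\begin{proof}
\emph{Step 1: the exponent.} Let $\mathcal F$ be the set of faces $F$ such that $\{t:F_t=F\}$ has positive measure in every right neighborhood of $0$. For small $\epsilon$ one has $F_t\in\mathcal F$ almost everywhere on $(0,\epsilon)$. The faces in $\mathcal F$ have a common point. Translating $U$, assume that this point is the origin, so that $\aff F=N_F^\perp$ for $F\in\mathcal F$.

Let $N=\sum_{F\in\mathcal F}N_F$ and let $\pi$ be the orthogonal projection on $N$. Since $N^\perp\subset\aff F$ for $F\in\mathcal F$, Lemma \ref{l:feedback} gives
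\begin{equation}\label{e:apriori}
|u-u_s(z)|\le C|\pi u_s(z)|\le C|\pi\bar u|+C|z-\bar z|.
\end{equation}
Hence $|\dot z-\dot{\bar z}|\le C|\pi\bar u|+C|z-\bar z|$, and by Gronwall's inequality
\[
|z(t)-\bar z(t)|\le C\int_0^t|\pi\bar u(s)|\,ds.
\]
If $\pi\bar u\equiv0$, then $z=\bar z$, $u=u_s(z)$ and $\phi\equiv0$. Otherwise, as $\bar u$ is analytic,
\[
\pi\bar u(t)=-t^rb+O(t^{r+1}),\qquad 0\neq b\in N,
\]
for some integer $r\ge0$. Then $z-\bar z=O(t^{r+1})$, so $\pi u_s(z(t))$ has the same expansion. By \eqref{e:apriori}, the function
\[
y(t)=t^{-r}\phi^{(k)}(t)=t^{-r}B(z)\big(u-u_s(z)\big)
\]
is bounded. For $\xi\in N_{F_t}$ one has $\ip{\xi}{u}=0$ and $\ip{\xi}{u_s}=\ip{\xi}{\pi u_s}$. Also $B(z)^{-1}=B_0^{-1}+O(t)$. Therefore, for almost all $t$,
\begin{equation}\label{e:star}
y(t)\in N_{F_t},\qquad \left|\ip{\xi}{B_0^{-1}y(t)-b}\right|\le Ct|\xi|\quad\mbox{for all }\xi\in N_{F_t}.
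\end{equation}

\emph{Step 2: convergence.} Let $\sigma=(-1)^{q+1}$, so that $\|\xi\|^2=\sigma\ip{\xi}{B_0^{-1}\xi}$ defines a norm. For each face $F$, let $y_F$ be the unique vector of $N_F$ with $B_0^{-1}y_F-b\perp N_F$. Taking $\xi=y(t)-y_{F_t}$ in \eqref{e:star} gives
\begin{equation}\label{e:finite}
y(t)=y_{F_t}+O(t).
\end{equation}
By Taylor's formula with integral remainder,
\[
\bar y(t):=\frac{(k+r)!}{r!}\,\frac{\phi(t)}{t^{k+r}}=\int_0^1y(\theta t)\,d\mu(\theta),
\]
where $d\mu=\frac{(k+r)!}{r!\,(k-1)!}\theta^r(1-\theta)^{k-1}d\theta$ is a probability measure. So $\bar y(t)$ is an average of past values of $y$. As a multiple of $\phi(t)$, it also belongs to the present space $N_{F_t}$.

Consider the convex function $\Phi(\xi)=\frac12\|\xi\|^2-\sigma\ip{b}{\xi}$ and the bounded function $E(t)=\Phi(y(t))$. From \eqref{e:star} with $\xi=\bar y-y$,
\[
\Phi(\bar y)-\Phi(y)=\sigma\ip{\bar y-y}{B_0^{-1}y-b}+\tfrac12\|\bar y-y\|^2\ge\tfrac12\|\bar y-y\|^2-Ct.
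\]
Jensen's inequality, applied to $\Phi(\bar y)$, now gives
\begin{equation}\label{e:jensen}
\tfrac12\|\bar y(t)-y(t)\|^2\le\int_0^1\big(E(\theta t)-E(t)\big)\,d\mu(\theta)+Ct.
\end{equation}
For $0<\alpha<\epsilon$ and $0<\theta<1$,
\[
\int_\alpha^\epsilon\big(E(\theta t)-E(t)\big)\frac{dt}{t}
=\int_{\theta\alpha}^{\alpha}E\,\frac{dt}{t}-\int_{\theta\epsilon}^{\epsilon}E\,\frac{dt}{t}
\le2\|E\|_{L^\infty}\log\frac1\theta .
\]
The last function is $\mu$-integrable and does not depend on $\alpha$. Integrating \eqref{e:jensen} and letting $\alpha\downarrow0$, one obtains
\[
\int_0^\epsilon\|\bar y(t)-y(t)\|^2\,\frac{dt}{t}<\infty .
\]

Let $d(t)$ be the distance from $\bar y(t)$ to the finite set of the vectors $y_F$. By \eqref{e:finite}, $\tau\mapsto d(e^\tau)$ is square integrable on $(-\infty,\log\epsilon)$. It is also Lipschitz, because $\dot\phi=O(t^{k+r-1})$ makes $t\,\dot{\bar y}(t)$ bounded. Hence $d(t)\to0$ as $t\downarrow0$. Since $\bar y$ is continuous, it converges to one of the vectors $y_F$, say $y_*$.

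\emph{Step 3: the limit is not zero.} Put $\psi=\sigma\ip{b}{\phi}$, so that $\psi^{(k)}=t^r\sigma\ip{b}{y}$. If $b\not\perp N_F$, then $y_F\ne0$ and $\sigma\ip{b}{y_F}=\|y_F\|^2>0$. So \eqref{e:star} and \eqref{e:finite} give, almost everywhere on $(0,\epsilon)$,
\begin{equation}\label{e:cases}
\psi^{(k)}(t)=0\ \mbox{ if } b\perp N_{F_t},\qquad
\psi^{(k)}(t)\ge ct^r\ \mbox{ if } b\not\perp N_{F_t}.
\end{equation}
Since $0\ne b\in N$, some $F\in\mathcal F$ has $b\not\perp N_F$. Thus the second case occurs on a set of positive measure in every right neighborhood of $0$. Integrating $k$ times gives $\psi>0$ on the whole interval $(0,\epsilon)$.

But $\phi(t)\in N_{F_t}$, so $\psi(t)>0$ forces $b\not\perp N_{F_t}$. The second case of \eqref{e:cases} therefore holds almost everywhere. It follows that $\sigma\ip{b}{\bar y}\ge c$, and $y_*\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reg}]
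If $F_t=F$ on $(0,\epsilon)$, then $u=u_F(z)$ there, and $z$ is the solution through $z_0$ of an analytic differential equation. So (i) implies (ii), and clearly (ii) implies (iii).

By Lemma \ref{l:feedback}, $u(t)$ is within $O(t)$ of the finite set of the points $u_F(z_0)$. A continuous function with this property converges, so (iii) implies (iv). Clearly (iv) implies (v).

Assume (v) and take a point $v$ of the essential range. Each face taken by $F_t$ on a subset of $(0,\epsilon)$ of positive measure is at distance less than $\delta(U)$ from $v$. So these faces have a common point $a$. The set $\{t\in(0,\epsilon):a\in F_t\}$ is relatively closed and has full measure, hence it is the whole interval. This is (vi).

Finally, (vi) implies (i) by induction on $\dim U$, over all systems \eqref{e:S}. In dimension zero there is nothing to prove. If $\phi\equiv0$ on some $(0,\epsilon)$, then $F_t=U$ there. Otherwise $\phi(t)=t^\nu(\eta+o(1))$ with $\eta\ne0$. This follows from Taylor's formula if some $\phi^{(l)}(0)$ with $0\le l<k$ is nonzero, and from Lemma \ref{l:key} if all of them vanish. Lemma \ref{l:restrict} then gives a system of lower dimension with the same faces $F_t$, to which the induction hypothesis applies.
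\end{proof}

\begin{cor}
Let (P) have intrinsic order $q$, and let GLCS hold along an extremal on a compact interval. If the control has bounded variation, or finitely many discontinuities, then it consists of finitely many analytic pieces.
\end{cor}
\begin{proof}
Apply the theorem on both sides of each instant and use compactness.
\end{proof}

\section{The junction order parity for measurable controls}\label{s:parity}
The parity law can now be stated with no hypothesis on the control. Once regularity is known, the sign comparison across the junction is the idea of \cite{MP,OT}, adapted here to a supporting hyperplane of $U$.

\begin{teo}\label{t:parity}
Let (P) have intrinsic order $q$, and let $t_c$ be a junction of an extremal such that GLCS holds at $z(t_c)$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] The extremal chatters after $t_c$. On every interval $(t_c,t_c+\epsilon)$ the control has infinitely many discontinuities, infinite variation, and essential oscillation at least $\delta(U)$.
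\item[(b)] The junction is analytic, the control has a first discontinuous derivative $u^{(r)}$ at $t_c$, with $r\ge0$, and $q+r$ is odd.
\end{enumerate}
In case (b), $r=0$ if $\bar u(t_c)$ is interior to $U$. If (b) holds and $q$ is even, then for $t>t_c$ close to $t_c$,
\begin{equation}\label{e:exit}
c(t-t_c)^r\le\dist(\bar u(t),U)\le C(t-t_c)^r .
\end{equation}
\end{teo}
\begin{proof}
If the extremal chatters, all the statements of Theorem \ref{t:reg} fail, which gives (a). Otherwise $u$ agrees on $(0,\epsilon)$ with a function $u^+$ analytic near $0$. If $u^+\equiv\bar u$, then $z=\bar z$ and $\phi\equiv0$, which is impossible at a junction. Hence
\[
u^+(t)-\bar u(t)=t^rw+O(t^{r+1}),\qquad w\ne0,
\]
and $u^{(r)}$ is the first discontinuous derivative. Gronwall's inequality gives $z-\bar z=O(t^{r+1})$. So, for $t>0$,
\[
\phi^{(k)}=B(z)\big(u^+-u_s(z)\big)=t^r\eta+O(t^{r+1}),\qquad \eta=B_0w\neq0 .
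\]
Integrating $k$ times and using \eqref{e:usc}, one gets $u^+(t)\in F(\eta)$ for small $t>0$. Consider the analytic function
\[
\rho(t)=\max_{v\in U}\ip{\eta}{v}-\ip{\eta}{\bar u(t)} .
\]
For small $t>0$ it equals $\ip{\eta}{u^+(t)-\bar u(t)}$. Therefore, on both sides of $0$,
\[
\rho(t)=\ip{B_0w}{w}t^r+O(|t|^{r+1}).
\]
For $t<0$ one has $\bar u(t)\in U$, so $\rho(t)\ge0$. By GLCS, $\ip{B_0w}{w}$ is nonzero and has the sign $(-1)^{q+1}$. Thus $(-1)^{q+1+r}>0$, and $q+r$ is odd.

If $\bar u(0)$ is interior to $U$, then $\rho(0)>0$, so $r=0$. If $q$ is even, then $\rho(t)\le-ct^r$ for small $t>0$, which gives the lower bound in \eqref{e:exit}. The upper bound holds because $u^+(t)\in U$.
\end{proof}

A piecewise analytic control satisfies (iii) of Theorem \ref{t:reg}. With Remark \ref{r:K}, this shows that Theorem \ref{t:parity} contains \cite[Theorem 3.1]{OT}.

Since $\bar u$ is analytic and $U$ is a polytope, either $\bar u(t)\in U$ for all $t>t_c$ close to $t_c$, or $\bar u(t)\notin U$ for all such $t$. In the second case the singular control is said to \emph{leave $U$ at $t_c$}.

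\begin{cor}\label{c:fuller}
Under the hypotheses of Theorem \ref{t:parity}, suppose that $q$ is even and that the singular control does not leave $U$ at $t_c$. It may touch the boundary or move along it. Then the extremal chatters after $t_c$.
\end{cor}
\begin{proof}
Case (b) is excluded by \eqref{e:exit}.
\end{proof}

\begin{remark}
Partially singular arcs are covered in the following form. Suppose that $F_t$ equals a face $U'$ on $(t_c-\epsilon,t_c]$, and is not identically $U'$ on any interval $(t_c,t_c+\epsilon)$. By \eqref{e:usc}, $F_t\subset U'$ near $t_c$. Then $t_c$ is a junction of the restricted system of Lemma \ref{l:restrict}, and the theorem applies to that system.
\end{remark}

\section{Existence and uniqueness of analytic junctions}
This section gives the converse of the parity law. Let $q$ be even. For $z$ near $z_0$, let $\Pi(z)$ be the point of $U$ nearest to $u_s(z)$ in the scalar product $-B(z)$. It is the unique $u\in U$ such that
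\begin{equation}\label{e:VI}
\ip{A(z)+B(z)u}{u-v}\ge0\quad\mbox{for all }v\in U,
\end{equation}
that is, such that $u\in F(A(z)+B(z)u)$. Adding these inequalities for two points $z,z'$ gives
\[
c|\Pi(z)-\Pi(z')|^2\le C|z-z'|\,|\Pi(z)-\Pi(z')|,
\]
so $\Pi$ is Lipschitz.

The next theorem is analogous to Ballard's existence and uniqueness theorem for analytic mechanical systems with unilateral constraints \cite{Ballard}. Its proof includes a finiteness argument for a piecewise analytic vector field, of a kind that goes back at least to Sussmann \cite{Sussmann}.

\begin{teo}\label{t:exist}
Let (P) have intrinsic order $q$, and let a singular extremal arc end at time $t_c$ at a point $z_0$ where GLCS holds.
\begin{enumerate}
\item[(a)] If $q$ is even, the arc has locally exactly one extremal continuation that does not chatter after $t_c$. It is given by the feedback $u=\Pi(z)$.
\item[(b)] If $q$ is odd, the arc has a nonsingular extremal continuation whose control is a constant vertex of $U$.
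\end{enumerate}
\end{teo}
\begin{proof}
For every continuation, $\phi(0)=\dots=\phi^{(k-1)}(0)=0$.

\emph{Uniqueness in (a).} If a continuation does not chatter, then by Theorem \ref{t:reg} $F_t=F$ on $(0,\epsilon)$, and $\phi$ agrees there with a function analytic near $0$. Let $a$ be a vertex of $F$ and $v$ a vertex of $U$. The function $\ip{\phi}{a-v}$ is nonnegative on $(0,\epsilon)$. So either it vanishes identically, or its first Taylor term has a positive coefficient and degree at least $k$. In both cases its $k$-th derivative is nonnegative for small $t>0$. Hence $u\in F\subset F(\phi^{(k)})$, which is \eqref{e:VI}. Thus $z$ is the unique solution of the Lipschitz equation
\begin{equation}\label{e:proj}
\dot z=X(z,\Pi(z)),\qquad z(0)=z_0 .
\end{equation}

\emph{Existence in (a).} Let $z$ solve \eqref{e:proj}. For a face $F$, let $\Omega_F$ be the set of points near $z_0$ where $\Pi=u_F$. These sets cover a neighborhood of $z_0$, since $\Pi=u_F$ wherever $\Pi$ is in the relative interior of $F$. Each $\Omega_F$ is defined by finitely many analytic inequalities, namely $u_F\in U$ and \eqref{e:VI} with $u=u_F$ and $v$ a vertex. Consequently:
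\begin{equation}\label{e:curve}
\mbox{an analytic curve through $z_0$ lies in one $\Omega_F$ for all small $t>0$.}
\end{equation}

Consider the Picard iterates $\zeta_0=z_0$ and $\zeta_{j+1}(t)=z_0+\int_0^tX(\zeta_j,\Pi(\zeta_j))\,ds$. They satisfy $\zeta_j-z=O(t^{j+1})$. By \eqref{e:curve} and induction, each $\zeta_j$ agrees for small $t>0$ with a curve analytic near $0$, and lies in some $\Omega_{F}$. Fix a face $F$ that occurs for infinitely many $j$.

Since $\Pi-u_F$ is Lipschitz, $\Pi(z(t))-u_F(z(t))$ is flat, that is, $O(t^j)$ for every $j$ as $t\downarrow0$. Let $z_F$ be the analytic solution of $\dot z_F=X(z_F,u_F(z_F))$ with $z_F(0)=z_0$. By Gronwall's inequality $z-z_F$ is flat, and so $\Pi(z_F)-u_F(z_F)$ is flat. By \eqref{e:curve}, this last function agrees for small $t>0$ with a function analytic near $0$. It therefore vanishes. Hence $z_F$ solves \eqref{e:proj}, $z=z_F$, and $u=\Pi(z)$ is analytic after $0$.

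It remains to check the maximum condition. Being analytic, $u(t)$ stays in the relative interior of one face $F'$ for small $t>0$. By \eqref{e:AB} and \eqref{e:VI}, $\phi^{(k)}(t)$ then belongs to the closed convex cone $\{\xi:F'\subset F(\xi)\}$. After $k$ integrations, so does $\phi(t)$. Thus $u(t)\in F'\subset F_t$, and the continuation is an extremal that does not chatter.

\emph{Proof of (b).} Now $B_0$ is positive definite. Let $a$ be a vertex at which the convex function $\ip{B_0(v-\bar u(0))}{v-\bar u(0)}$ attains its maximum on $U$, and put $\eta=B_0(a-\bar u(0))$. For $v\in U$ with $v\ne a$,
\[
2\ip{\eta}{v-a}\le-\ip{B_0(v-a)}{v-a}<0,
\]
so $F(\eta)=\{a\}$. The control $u\equiv a$ gives $\phi(t)=t^k(\eta/k!+o(1))$. By \eqref{e:usc}, $F_t=\{a\}$ for small $t>0$.
\end{proof}

\begin{cor}\label{c:criterion}
Under the hypotheses of Theorem \ref{t:exist}, the arc has an extremal continuation with an analytic junction at $t_c$ if and only if $q$ is odd or the singular control leaves $U$ at $t_c$. For even $q$ this continuation is locally unique, and $r$ is determined by \eqref{e:exit}.
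\end{cor}
\begin{proof}
For odd $q$ use (b). Let $q$ be even. If $\bar u$ does not leave $U$, use Corollary \ref{c:fuller}. If it does, the continuation in (a) is not singular, since a singular continuation has the control $\bar u$.
\end{proof}

With one input, the singular arc alone decides the type of the junction.

\begin{cor}
Under the hypotheses of Theorem \ref{t:parity}, let $m=1$ and let $q$ be even. The junction is analytic if the singular control leaves $U$ at $t_c$, and it chatters otherwise.
\end{cor}
\begin{proof}
Only the first assertion remains to be proved. Suppose, say, that $\bar u(t)>\max U$ for small $t>0$. Then $I(t)=\int_0^t(\bar u-u)\,ds$ is positive and increasing, and $|z-\bar z|\le CI$ by Gronwall's inequality. As $B<0$,
\[
\phi^{(k)}=|B(z)|\big(u_s(z)-u\big)\ge c(\bar u-u)-CI .
\]
So $\phi^{(k-1)}\ge(c-Ct)I>0$, and $\phi>0$ for small $t>0$. Theorem \ref{t:reg} applies.
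\end{proof}

\section{Inputs of different orders}
Suppose that $U=U^1\times\dots\times U^L$, and split $u=(u^1,\dots,u^L)$ and $\phi=(\phi^1,\dots,\phi^L)$ accordingly. Let the groups have intrinsic orders $q_1<\dots<q_L$, in the following sense: for $i$ in the group $l$,
\[
\{h_j,\ad^\nu h_i\}\equiv0\qquad(1\le j\le m,\quad0\le\nu\le2q_l-2).
\]
The vector $D\phi$ with blocks $(\phi^l)^{(2q_l)}$ then equals $A(z)+B(z)u$, where $B_{ij}=\{h_j,\ad^{2q_l-1}h_i\}$ for $i$ in the group $l$. By Lemma \ref{l:sym}, $B_{ij}=\{h_i,\ad^{2q_l-1}h_j\}$, which vanishes if $j$ belongs to a later group. So $B$ is block lower triangular, with symmetric diagonal blocks $B^l$.

\begin{teo}\label{t:mixed}
In this setting, suppose that each $(-1)^{q_l}B^l$ is negative definite at $z(t_c)$. Then the six statements of Theorem \ref{t:reg} are equivalent. If $t_c$ is a junction and the extremal does not chatter after it, the control has a first discontinuous derivative $u^{(r)}$. Moreover $q_l+r$ is odd, where $l$ is the first group in which $u^{(r)}$ jumps.
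\end{teo}
\begin{proof}
Each face $F$ is a product of faces $F^l$, and $V_F$ and $N_F$ are the corresponding products. On $V_F$ the map $\pi_FB$ is block triangular with definite diagonal blocks, hence invertible. So Lemma \ref{l:feedback} holds with $D\phi$ in place of $\phi^{(k)}$. The restriction of Lemma \ref{l:restrict}, with $J$ block diagonal, preserves the present structure. The proof of Theorem \ref{t:reg} therefore applies once the following version of Lemma \ref{l:key} is known. If there is no chattering and each $\phi^l$ vanishes at $0$ with its first $2q_l-1$ derivatives, then either $\phi\equiv0$ on some $(0,\epsilon)$, or $\phi^l=t^\nu(\eta+o(1))$ with $\eta\ne0$ for some $l$.

Step 1 of Lemma \ref{l:key} uses only Lemma \ref{l:feedback} and the invertibility of $B$. Unless $\phi\equiv0$, it gives \eqref{e:star} for the bounded function $y=t^{-r}D\phi$. Let $l$ be the first index with $b^l\ne0$. The matrix $B_0^{-1}$ is block lower triangular, with diagonal blocks $(B_0^j)^{-1}$. For $j=1,\dots,l-1$ in turn, take in \eqref{e:star} the vector $\xi$ whose $j$-th block is $y^j$ and whose other blocks vanish. This gives $y^j=O(t)$.

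Hence \eqref{e:star} holds for $y^l$, $b^l$, $B_0^l$ and $F_t^l$, and $0\ne b^l\in\sum_{F\in\mathcal F}N_{F^l}$. Steps 2 and 3, applied to this block, give $\phi^l=t^{2q_l+r}(\eta+o(1))$ with $\eta\ne0$, as required.

For the parity, write $u^+-\bar u=t^rw+O(t^{r+1})$, with $w\neq0$, as in Theorem \ref{t:parity}. Then $D\phi=t^rB_0w+O(t^{r+1})$. If $w^l$ is the first nonzero block of $w$, the $l$-th block of $B_0w$ is $B_0^lw^l$. The rest of that proof applies in $U^l$, with $\eta=B_0^lw^l$.
\end{proof}

\section{Examples and tracking in Hamiltonian systems}
Every pair $q\ge1$, $r\ge0$ with odd sum occurs on an optimal trajectory. On the interval $[-1,1]$, with $U=[-1,1]^2$, consider
\[
\mbox{minimize }\ \frac12\int_{-1}^1(x_1^2+x_1x_2+x_2^2)\,dt,\qquad x^{(q)}=u-\bar u(t),
\]
where $\bar u(t)=(1-(-t)^r,0)$. For $t\le0$ take $x=0$, $p=0$ and $u=\bar u$. For $t>0$ take $u=(1,-\frac12(-t)^r)$. With $\lambda=1$ one finds
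\[
\phi^{(2q)}(t)=(-1)^{q+r+1}t^r\left(\tfrac34,0\right)\qquad(t>0).
\]
If $q+r$ is odd, then $\phi_1>0$ and $\phi_2=0$ for $t>0$, so this is an extremal. By convexity it is optimal for its endpoints. The second input stays singular, and yet its $r$-th derivative jumps.

Consider now the mechanical systems of \cite[Section 6]{OT}, with a quadratic cost and a moving target:
\[
\mbox{minimize }\ \frac12\int_0^{t_f}|x-\gamma(t)|^2\,dt,\qquad \dot x=Tv,\quad\dot v=P(x)+Mu,\quad u\in U.
\]
Here $T$ is symmetric positive definite, $M$ is invertible, and $P$ and $\gamma$ are analytic. For $\lambda=1$ one has $\phi=M^\intercal p_2$, with
\[
\dot p_1=x-\gamma-P'(x)^\intercal p_2,\qquad\dot p_2=-Tp_1 .
\]
The control first appears in $\phi^{(4)}$, and $B=-M^\intercal T^2M$ wherever $p_2=0$. So $q=2$, and GLCS holds on singular arcs. On these arcs $x=\gamma$, and
\[
\bar u=M^{-1}\big(T^{-1}\ddot\gamma-P(\gamma)\big).
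\]
By Corollary \ref{c:fuller}, a normal extremal that abandons the target while $\bar u$ remains admissible must chatter, even if some inputs are saturated. If $\bar u$ leaves $U$, there is locally exactly one extremal continuation without chattering. Its control is continuous, and $r$ is the odd order at which $\bar u$ leaves $U$.

The last two remarks show that two hypotheses of Theorem \ref{t:reg} cannot be dropped.

\begin{remark}
Smooth data are not enough. Take smooth functions $\phi\ge0$ and $0\le\beta\le1$ that vanish for $t\le0$ and satisfy $\phi\beta=0$. Choose each of them positive on a sequence of intervals accumulating at $0$. Put $u=1-\beta$ and $\bar u=u+(-1)^q\phi^{(2q)}$. Then $\phi$ is the switching function of an extremal of the problem $x^{(q)}=u-\bar u(t)$, $|u|\le1$, with cost $\frac12\int x^2\,dt$. The control is smooth, but infinitely many singular and nonsingular arcs alternate.
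\end{remark}

\begin{remark}
The polytope cannot be replaced by a disc. For $\dot x=u$, $|u|\le1$ in $\R^2$, with cost $\frac12\int\ip{Gx}{x}dt$ and $G=\operatorname{diag}(1,15/8)$, normal nonsingular extremals satisfy $\ddot\phi=G\phi/|\phi|$. The function $\chi(\tau)=e^{-2\tau}\phi(e^\tau)$ solves
\[
\chi''+3\chi'+2\chi=G\chi/|\chi| .
\]
The equilibrium $(1/2,0)$ has the exponents $-1,-2$ in the first coordinate and $1/2,-7/2$ in the second. Its unstable manifold gives an extremal that leaves the singular arc $x=0$ with $u(t)=(1,\kappa\sqrt t)+o(\sqrt t)$, $\kappa\ne0$. This control has a limit at the junction but no analytic extension to it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ballard} P. Ballard, \emph{The dynamics of discrete mechanical systems with perfect unilateral constraints}, Arch. Ration. Mech. Anal. 154 (2000), 199--274.

\bibitem{BS} F. Boarotto and M. Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 36 (2019), 327--346.

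\bibitem{Fuller} A. T. Fuller, \emph{Study of an optimum non-linear control system}, J. Electronics Control 15 (1963), 63--71.

\bibitem{KKM} H. J. Kelley, R. E. Kopp and H. G. Moyer, \emph{Singular extremals}, in: Topics in Optimization, Academic Press, 1967, 63--101.

\bibitem{Krener} A. J. Krener, \emph{The high order maximal principle and its application to singular extremals}, SIAM J. Control Optim. 15 (1977), 256--293.

\bibitem{Kupka} I. A. K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in: Nonlinear Controllability and Optimal Control, Dekker, 1990, 313--350.

\bibitem{L1} L. V. Lokutsievskiy, \emph{The Hamiltonian property of the flow of singular trajectories}, Sb. Math. 205 (2014), 432--458.

\bibitem{L2} L. V. Lokutsievskiy, \emph{Singular regimes in controlled systems with multidimensional control in a polyhedron}, Izv. Math. 78 (2014), 1006--1027.

\bibitem{MP} J. P. McDanell and W. F. Powers, \emph{Necessary conditions for joining optimal singular and nonsingular subarcs}, SIAM J. Control 9 (1971), 161--173.

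\bibitem{OT} E. Oda and P. A. Tonelli, \emph{Fuller Phenomenon in multiple input control systems}, arXiv:1403.4312 (2014).

\bibitem{Robbins} H. M. Robbins, \emph{A generalized Legendre--Clebsch condition for the singular cases of optimal control}, IBM J. Res. Develop. 11 (1967), 361--372.

\bibitem{Sussmann} H. J. Sussmann, \emph{Bounds on the number of switchings for trajectories of piecewise analytic vector fields}, J. Differential Equations 43 (1982), 399--418.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\bibitem{ZLH1} M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, \emph{Geometry of neighborhoods of singular trajectories in problems with multidimensional control}, Proc. Steklov Inst. Math. 277 (2012), 67--83.

\bibitem{ZLH2} M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, \emph{Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side}, arXiv:1506.02320 (2015).

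\bibitem{ZTC} J. Zhu, E. Tr\'elat and M. Cerf, \emph{Minimum time control of the rocket attitude reorientation associated with orbit dynamics}, SIAM J. Control Optim. 54 (2016), 391--422; arXiv:1507.00172.

\end{thebibliography}

\end{document}
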